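# An Optimal Separation Principle for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fleets of agents with decoupled dynamics, correlated noise, and an optimal transport terminal cost. How many agents must be considered jointly to control such a fleet to accuracy $\varepsilon$? We show that the answer, up to universal constants in the accuracy, is the number $k$ of samples whose empirical measure approximates a distribution on the target space to Wasserstein error $\varepsilon$. It does not depend on the fleet size, the horizon, or the state space. First, we prove a separation principle: agents that respond, one after another, to fewer than $k$ predecessors form a near-optimal fleet. This gives an approximation scheme with running time $n^{O(k)}$ on inputs of length $n$. Second, the policy can be learned from a $k$-agent simulator with a number of samples polynomial in all parameters, including $k$. Third, the principle is optimal on every target space. Simulators with substantially fewer agents fail even with unlimited data, and the exponent of the running time cannot be improved under the randomized Exponential Time Hypothesis. For $m$ isolated targets the exponent is $\Theta(m/\varepsilon^2)$, and for targets in the unit square it is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.

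## 1 Introduction

Suppose that an operator must spread a large fleet of vehicles over the districts of a city. A storm or a closed bridge diverts many vehicles at once, and the others should change destination to fill the gaps. Planning for one vehicle at a time misses these correlations, while planning for the entire fleet is intractable. The operator needs to know how much of the joint problem cannot be avoided.

Terpin et al. [2] showed that none of it is needed when the dynamics are deterministic: the optimal cost is an optimal transport cost built from the single-agent cost-to-go. Pezzetti et al. [1] proved that this expression remains an upper bound under individual, local, and global noise, and built the SALT algorithms on it. Their estimate of the gap accumulates the dispersion of the noise over the horizon, and their method has no parameter that drives it to zero.

Other approaches use prices or sampling. Lagrangian relaxations decouple independent agents [3], but with a shared signal the asymptotically tight prices depend on the history of that signal [4]. Empirical Wasserstein rates are familiar in the convergence of $N$-agent values to mean-field values [5, 6], although under common noise the limit is still a control problem over probability measures. Closest to our upper bounds are the subsampling methods of Bayraktar et al. [7] and Anand et al. [8], which allow coupled dynamics in discounted models. The first relies on Lipschitz dynamics. The second has error $\tilde O(k^{-1/2})$ and learns a table whose size is exponential in $k$ or in the number of single-agent state-action pairs.

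In this work, we determine the worst-case cost of coordination in the model of [1]. Our policy combines prioritized planning [9] with a potential from the method of conditional expectations [10], in a form close to the random playouts of [11]. Our computational lower bound follows the idea of deriving hardness of stochastic optimization from interactive proofs [12]. It uses the sum-check protocol [13], the inner-product protocol of [14], and streaming evaluation of polynomial encodings [15]. The new step is to run the verifier on agents that cannot read each other's states, with a gap that matches the upper bound.

**Contributions.** Let $e_k$ be the worst-case expected Wasserstein error of an empirical measure of $k$ targets.

1. We prove a separation principle with loss at most $3e_k$ under all three noise models (Theorem 3.1). It yields a polynomial-time approximation scheme (Corollary 3.2).
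2. We learn the resulting policy with polynomially many queries to a $k$-agent simulator (Theorem 4.1).
3. We show that every learner restricted to $k$ agents can lose $e_k/20$, and that small fleets require a number of samples exponential in their size (Theorem 5.1).
4. We show that loss $e_k/20$ requires time $n^{\Omega(k)}$ under the randomized Exponential Time Hypothesis, however large the fleet is (Theorem 5.2).

**Notation.** The target space $(Z,d_Z)$ is a metric space with at least two points and diameter at most $1$. All measures have finite support. For a signed measure $\sigma$ on $Z$ of total mass zero, set
$$\|\sigma\|=\sup\Big\{\int h\,d\sigma : h\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich–Rubinstein duality, $\|\nu-\nu'\|$ is the $1$-Wasserstein distance between $\nu$ and $\nu'$. We write $\mathcal K[c](\mu,\nu)$ for the minimum of $\int c\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$.

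## 2 Problem setting

### 2.1 Agent-based formulation

There are $N$ agents with finite state and action spaces $S$ and $A$. At each time $t<T$, a common noise $\omega_t$ is drawn. Given $\omega_t$, the agents receive independent, identically distributed random maps $F^i_t:S\times A\to S$ and move to
$$s^i_{t+1}=F_t^i(s^i_t,a^i_t).$$
Draws at different times are independent. This covers the noise models of [1]:

- *Individual noise:* $\omega_t$ is constant.
- *Local noise:* $\omega_t$ is a table of independent draws $w^{s,a}$, and $F^i_t(s,a)=f_t(s,a,w^{s,a})$.
- *Global noise:* $F^i_t(s,a)=f_t(s,a,\omega_t)$.

The expected stage costs are $g_t:S\times A\to[0,1]$. The transportation cost $g_T:S\times Z\to[0,1]$ is $1$-Lipschitz in the target, which is automatic for the discrete metric. We assume no regularity in the state. Policies may be randomized and may depend on all states so far and on all past actions and noise.

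> **Problem 1.** Given initial states $\bar s^1,\dots,\bar s^N$ and a target distribution $\nu$, minimize over policies $\pi$
> $$J^\pi=\mathbb E\Big[\frac1N\sum_{i=1}^N\sum_{t<T}g_t(s^i_t,a^i_t)+\mathcal K[g_T](\mu_T,\nu)\Big],\qquad \mu_T=\frac1N\sum_{i=1}^N\delta_{s^i_T}.$$

This is a finite Markov decision process, so a deterministic Markov policy attains the minimum $J^N$. The *loss* of $\pi$ is $J^\pi-J^N$.

For computational statements, $n$ is the length of an input that lists the initial states, $\nu$, and the costs, dynamics, and noise laws of each time step as rational tables. For statistical statements, only the dynamics and noise laws are unknown. A query to a *$B$-agent simulator* consists of a time $t$ and at most $B$ pairs $(s^i,a^i)$. It returns the states $F^i_t(s^i,a^i)$ for a fresh draw of $\omega_t$ and of the maps.

### 2.2 The sampling rate of the target space

Let $z_1,z_2,\dots$ be independent with law $\nu$, and define
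$$Y_k=\sum_{i=1}^k(\delta_{z_i}-\nu),\qquad e_k(\nu)=\frac1k\mathbb E\|Y_k\|,\qquad e_k(Z)=\sup_\nu e_k(\nu).$$
Let $k(\varepsilon)$ be the least $k$ with $e_k(Z)\le\varepsilon$. It is finite when $Z$ is totally bounded. The following rates, for small $\varepsilon$, are classical; see [17, 18, 19] for the cubes, which we equip with the maximum metric.

| Target space | $e_k(Z)$ | $k(\varepsilon)$ |
|---|---|---|
| $m$ points at mutual distance $1$ | $\Theta(\min\{1,\sqrt{m/k}\})$ | $\Theta(m/\varepsilon^2)$ |
| $[0,1]$ | $\Theta(k^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| $[0,1]^2$ | $\Theta(\sqrt{\log k/k})$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| $[0,1]^d$, fixed $d\ge3$ | $\Theta(k^{-1/d})$ | $\Theta(\varepsilon^{-d})$ |

## 3 Separation principle

**Ranked policies.** Fix $k\le N/2$. Order the agents uniformly at random and cut the list into teams of $k$, the last of which may be smaller. The position of an agent in its team is its *rank*. Let $N_r$ be the number of agents of rank $r$.

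A *ranked policy* consists of maps $\pi^r_t:S^r\to A$ and $\zeta^r:S^r\to\operatorname{supp}\nu$ for $r\le k$. An agent of rank $r$ observes its own state $s_t$ and the states $y_t\in S^{r-1}$ of its predecessors in the team. It plays $\pi^r_t(y_t,s_t)$, and at time $T$ it declares the target $\zeta^r(y_T,s_T)$. Its predecessors ignore it, so it cannot affect the law of $(y_t)$.

**Price-conditioned single-agent problem.** The declarations of predecessors with terminal states $y=(s^1,\dots,s^{r-1})$ leave the imbalance
$$\sigma(y)=\sum_{l<r}\big(\delta_{\zeta^l(s^1,\dots,s^l)}-\nu\big).$$
We price a target by its effect on the final imbalance, pretending that all later teammates draw their targets from $\nu$:
$$\Psi_r(\sigma)=\mathbb E\|\sigma+Y_{k-r}\|,\qquad p_r(\sigma,z)=\Psi_r(\sigma+\delta_z-\nu)-\Psi_{r-1}(\sigma).\tag{1}$$
The cost of an agent of rank $r$ that declares $\zeta$ is
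$$c_r=\mathbb E\Big[\sum_{t<T}g_t(s_t,a_t)+g_T(s_T,\zeta)+p_r(\sigma(y_T),\zeta)\Big],\tag{2}$$
where $(y_0,s_0)$ are the initial states of $r$ distinct, uniformly random agents.

Let $P_tV(y,s,a)$ be the expectation of $V(y',s')$ after one joint step in which the predecessors follow their policies and the agent plays $a$. The Bellman recursion for (2) is
$$\begin{aligned}j^r_T(y,s)&=\min_{z\in\operatorname{supp}\nu}\big[g_T(s,z)+p_r(\sigma(y),z)\big],\\ j^r_t(y,s)&=\min_{a\in A}\big[g_t(s,a)+P_tj^r_{t+1}(y,s,a)\big].\end{aligned}\tag{3}$$
The *defect* $\eta_r=c_r-\mathbb E\,j^r_0(y_0,s_0)$ measures how far rank $r$ is from a best response to its predecessors.

> **Theorem 3.1 (Separation principle).** Let $N\ge2k$. Every ranked policy $\pi$ satisfies
> $$J^N\le J^\pi\le J^N+3e_k(\nu)+\sum_{r=1}^k\frac{N_r}{N}\eta_r.$$
> In particular, solving (3) once for each $r=1,\dots,k$ gives loss at most $3e_k(\nu)$. The same $k$ policies achieve this for all $N\ge2k$ and all initial states.

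**Discussion.** The benchmark $J^N$ observes every agent and optimizes all actions jointly. A ranked agent observes fewer than $k$ others, never observes $\omega_t$, and optimizes only its own action. The two are close because the price in (1) has mean zero under $\nu$, whatever the predecessors do. An optimal fleet is matched to $\nu$ in every realization, so on average its members would pay no price. A ranked agent could imitate a random member of that fleet, and its best response is at least as good. The prices paid in a team then telescope to its final imbalance. No step of this argument accumulates error over time.

> **Corollary 3.2 (Approximation scheme).** For every $N$ and $k$, a policy with loss at most $3e_k(\nu)$ can be computed in time $n^{O(k)}$.

The proofs are in Appendix B.

## 4 RAPT: Ranked Agents with Priced Targets

The functions in (3) live on $S^r$, so a tabular learner would need a number of samples exponential in $k$. We avoid this by fitted value iteration [20] over a class built from the decoupled dynamics.

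Fix $r$, $t$, a function $V$ on $S^r$, and a pair $(s,a)$. Given maps $f^1,\dots,f^r:S\times A\to S$, define
$$h_f(y)=V\big(f^1(s^1,a^1),\dots,f^{r-1}(s^{r-1},a^{r-1}),f^r(s,a)\big),$$
where $y=(s^1,\dots,s^{r-1})$ and $a^l=\pi^l_t(s^1,\dots,s^l)$. Let $\mathcal H(V,s,a)$ be the convex hull of the functions $h_f$. This class is known to the learner, and it contains $P_tV(\cdot,s,a)$ for every noise law.

**Algorithm 1 (RAPT, with sample size $\ell$).** For $r=1,\dots,k$:

1. Set $V_T=j^r_T$ and let $\zeta^r$ attain the minimum that defines it.
2. For $t=T-1,\dots,0$:
   - For each $(s,a)$, simulate $\ell$ fresh copies of the predecessors up to time $t$, starting from distinct random agents. Add the pair $(s,a)$ to each copy and simulate one more step, obtaining $(y',s')$.
   - Let $Q_t(\cdot,s,a)$ be a least-squares fit in $\mathcal H(V_{t+1},s,a)$ of $V_{t+1}(y',s')$ against $y_t$.
   - Set $V_t(y,s)=\min_a[g_t(s,a)+Q_t(y,s,a)]$ and let $\pi^r_t$ attain the minimum.

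> **Theorem 4.1 (Polynomial sample complexity).** Let $N\ge2k$, $|S|\ge2$, and $0<\eta\le1$. For a suitable $\ell$, RAPT makes
> $$O\big(k^2\,T^{10}\,|S|^6|A|^6\log|S|\,/\,\eta^4\big)$$
> queries to a $k$-agent simulator and returns a policy with expected loss at most $3e_k(\nu)+\eta$.

**Discussion.** We have not optimized the exponents. What matters is that they do not depend on $k$.

## 5 Optimality of the separation

The following results apply to all methods, ranked or not, and to every target space. They use global noise, zero stage costs, and the Wasserstein terminal cost. The proofs are in Appendix C.

### 5.1 Fewer agents do not suffice for learning

> **Theorem 5.1 (Statistical lower bounds).** Fix $Z$ and $k\ge1$. In each case below, there is a finite family of problems with $T=3$ and $J^N=0$, differing only in their dynamics, such that every learner has expected loss at least $e_k(Z)/20$ on one of them.
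>
> (a) $N$ is any multiple of $4k$, and the learner makes any number of queries to a $k$-agent simulator. All problems in the family have the same $k$-agent transition kernels.
>
> (b) $N=4k$, $|S|$ depends only on $k$, $|A|$ is any sufficiently large integer, and the learner makes at most $\frac1{20}(|A|/B)^{k+1}$ queries to a $B$-agent simulator.

For $k=1$, part (a) gives a constant worst-case loss for every policy determined by the single-agent transition kernel. This includes the separation-based policy of [1], even with reassignment at every step.

### 5.2 No algorithm has a smaller exponent

The randomized Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT on $K$ variables in time $O(2^{\gamma K})$.

> **Theorem 5.2 (Computational lower bound).** Assume randomized ETH. There are universal constants $c>0$ and $k_0$ with the following property. Fix any $Z$ with rational distances, any $k\ge k_0$, and any multiple $N$ of $2k$. No randomized algorithm with running time $O(n^{ck})$ can
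>
> (i) distinguish $J^N=0$ from $J^N\ge e_k(Z)/10$ with bounded error, or
>
> (ii) choose the actions of the fleet online with loss at most $e_k(Z)/20$ on every input.

Restricting a cube to its rational points does not change $e_k(Z)$. Taking $k=k(\varepsilon/4)$ in the upper bounds and $k=k(20\varepsilon)-1$ in the lower bounds gives the following summary.

> **Corollary 5.3 (The cost of coordination).** For each space in Section 2.2 and sufficiently small $\varepsilon$, a simulator of $\Theta(k(\varepsilon))$ agents is necessary and sufficient to learn $\varepsilon$-optimal policies for large fleets. Under randomized ETH, the optimal running time for $\varepsilon$-optimal control is $n^{\Theta(k(\varepsilon))}$.

**Discussion.** Larger fleets can be easier to learn. If $N=4k$ with $k<k(20\varepsilon)$, accuracy $\varepsilon$ can require $\frac1{20}(|A|/N)^{N/4+1}$ samples, even when the whole fleet is simulated. Once $N\ge2k(\varepsilon/4)$, a polynomial of fixed degree suffices. The exponent of the running time behaves differently: it grows with $N$ until $N$ is of order $k(\varepsilon)$, and then stays at that order.

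## 6 Conclusion and limitations

The worst-case difficulty of coordinating a decoupled fleet is set by the sampling rate of its target space, and ranked best responses attain the optimal trade-off.

Several limitations remain. Our lower bounds use global noise, and the optimal exponents for purely individual or purely local noise are open. Theorem 4.1 bounds the number of samples, not the time needed for the least-squares fits. Our policies depend on $\nu$, unlike the target-conditioned policies of [1], whose guarantee is also better when the noise is very small. Finally, we treat finite state and action spaces and report no experiments.

## Appendix A. Preliminary lemmata

We first collect standard facts on empirical measures. Part (b) is Hoeffding's comparison of sampling with and without replacement [22].

**Lemma A.1 (Sampling).**

(a) The sequence $e_k(\nu)$ is nonincreasing, and $k\,e_k(\nu)$ is nondecreasing.

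(b) Let $\nu=\frac1N\sum_i\nu_i$ for probability measures $\nu_i$. If $R$ is a uniformly random subset of $\{1,\dots,N\}$ of size $u$, then $\mathbb E\|\frac1u\sum_{i\in R}\nu_i-\nu\|\le e_u(\nu)$.

(c) For every $M$ there are points $z^+_i,z^-_i\in Z$, $0\le i<M$, such that, for independent uniform signs $\epsilon_i$,
$$\mathbb E\Big\|\frac1M\sum_i\epsilon_i\chi_i\Big\|\ge\frac9{10}e_M(Z),\qquad\chi_i=\delta_{z_i^+}-\delta_{z_i^-}.$$

*Proof.* (a) The measure $Y_{k+1}/(k+1)$ is the mean of its $k+1$ leave-one-out averages, each distributed as $Y_k/k$. Also, $Y_k=\mathbb E[Y_{k+1}\mid z_1,\dots,z_k]$. Both claims follow from convexity of the norm.

(b) Draw independent uniform indices $i_1,\dots,i_u$, and then $z_l\sim\nu_{i_l}$ independently. The $z_l$ are independent with law $\nu$. Complete $\{i_1,\dots,i_u\}$ uniformly at random to a set $R$ of size $u$. By symmetry, $R$ is uniform, and given $R$ each $i_l$ is uniform on $R$. Hence $\mathbb E[Y_u/u\mid R]=\frac1u\sum_{i\in R}\nu_i-\nu$, and Jensen's inequality applies.

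(c) Choose $\nu$ with $e_M(\nu)\ge\frac9{10}e_M(Z)$ and draw all $z_i^\pm$ independently from $\nu$. Averaging over the $z_i^-$ gives $\mathbb E\|\frac1M\sum_i\chi_i\|\ge e_M(\nu)$. The $\chi_i$ are independent and symmetric, so inserting the signs leaves this expectation unchanged. Some realization of the points is at least as good as the average. ∎

**Lemma A.2 (Prices).** For every $\sigma$, the function $p_r(\sigma,\cdot)$ is $1$-Lipschitz and has mean zero under $\nu$. In particular, $|p_r|\le1$.

*Proof.* The triangle inequality gives $|p_r(\sigma,z)-p_r(\sigma,z')|\le\|\delta_z-\delta_{z'}\|=d_Z(z,z')$. If $z\sim\nu$ is independent of $Y_{k-r}$, then $\delta_z-\nu+Y_{k-r}$ has the law of $Y_{k-r+1}$, so the mean is zero. The last claim holds because $Z$ has diameter at most $1$. ∎

The next lemma shows that side information does not help an agent of rank $r$. It also controls estimation errors.

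**Lemma A.3 (Verification).** Fix the policies of the ranks below $r$. Given arbitrary functions $Q_t$, let $V_T=j^r_T$ and $V_t(y,s)=\min_a[g_t(s,a)+Q_t(y,s,a)]$, and set
$$\Delta=\sum_{t<T}\sum_{s,a}\mathbb E\,\big|Q_t(y_t,s,a)-P_tV_{t+1}(y_t,s,a)\big|.$$
Suppose that the agent chooses $a_t$ using any information that, together with the history, is independent of the time-$t$ draws, and that it declares any $\zeta\in\operatorname{supp}\nu$. Then its cost (2) is at least $\mathbb EV_0(y_0,s_0)-\Delta$. The policy that attains the minima defining $V_0,\dots,V_T$ has cost at most $\mathbb EV_0(y_0,s_0)+\Delta$.

*Proof.* Independence gives $\mathbb EV_{t+1}(y_{t+1},s_{t+1})=\mathbb EP_tV_{t+1}(y_t,s_t,a_t)$. Therefore
$$\mathbb E\big[g_t(s_t,a_t)+V_{t+1}(y_{t+1},s_{t+1})-V_t(y_t,s_t)\big]\ge\mathbb E\big[(P_tV_{t+1}-Q_t)(y_t,s_t,a_t)\big].$$
The right side is bounded in absolute value by the $t$-th term of $\Delta$, which does not depend on the agent's behavior. Moreover, $g_T(s_T,\zeta)+p_r(\sigma(y_T),\zeta)\ge V_T(y_T,s_T)$. Both inequalities are equalities for the minimizing policy. Summing over $t$ proves both claims. ∎

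For $Q_t=P_tj^r_{t+1}$ we have $V_t=j^r_t$ and $\Delta=0$. Thus $\mathbb E\,j^r_0(y_0,s_0)$ is the minimum of (2), even with side information.

## Appendix B. Proofs of Sections 3 and 4

### B.1 Proof of Theorem 3.1

The first inequality holds because ranked policies are admissible. We prove the second in three steps.

**Step 1: Every rank has a cheap response.** We claim that, whatever the policies of the predecessors,
$$\mathbb E\,j^r_0(y_0,s_0)\le J^N+e_k(\nu).\tag{4}$$
Draw distinct uniform indices $I_1,\dots,I_r$, independently of all noise. Using the same common noise, run $N+r-1$ agents:

- a reference fleet of $N$ agents, which follows an optimal deterministic Markov policy for Problem 1;
- $r-1$ additional agents, which start at $\bar s^{I_1},\dots,\bar s^{I_{r-1}}$ and follow the policies of the predecessors. Their joint state is $y_t$.

Write an optimal terminal coupling of the reference fleet as $\frac1N\sum_i\delta_{s^i_T}\otimes\nu_i$, choosing the $\nu_i$ as functions of its terminal states. Then $\frac1N\sum_i\nu_i=\nu$.

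Reference agent $I_r$, declaring $\zeta\sim\nu_{I_r}$, is an agent of rank $r$ with side information. By Lemma A.3, its cost (2) is at least the left side of (4). Since $I_r$ is uniform and independent of the reference fleet, its stage and transportation costs have total expectation $J^N$.

It remains to bound its price. Condition on all noise and on $I_1,\dots,I_{r-1}$. This fixes $y_T$ and the $\nu_i$, and leaves $I_r$ uniform on $R=\{1,\dots,N\}\setminus\{I_1,\dots,I_{r-1}\}$. With $\nu_R=\frac1{|R|}\sum_{i\in R}\nu_i$, Lemma A.2 shows that the conditional expected price is
$$\int p_r(\sigma(y_T),z)\,d(\nu_R-\nu)(z)\le\|\nu_R-\nu\|.$$
The set $R$ is uniform, is independent of the reference fleet, and has size $N-r+1\ge k$. By Lemma A.1(a) and (b), the expectation of the right side is at most $e_k(\nu)$. This proves (4).

**Step 2: The prices pay for the imbalance.** Consider a team of size $u\le k$ with declarations $\zeta_1,\dots,\zeta_u$. Let $\sigma_r=\sum_{l\le r}(\delta_{\zeta_l}-\nu)$. Jensen's inequality, (1), and $\Psi_0(0)=k\,e_k(\nu)$ give
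$$\|\sigma_u\|\le\Psi_u(\sigma_u)=k\,e_k(\nu)+\sum_{r\le u}p_r(\sigma_{r-1},\zeta_r).\tag{5}$$

**Step 3: Combine the teams.** Let $\zeta_i$ now denote the declaration of agent $i$, and let $\nu'=\frac1N\sum_i\delta_{\zeta_i}$. Glue the coupling $\frac1N\sum_i\delta_{(s^i_T,\zeta_i)}$ to an optimal coupling of $\nu'$ and $\nu$. Since $g_T$ is $1$-Lipschitz in the target,
$$\mathcal K[g_T](\mu_T,\nu)\le\frac1N\sum_ig_T(s^i_T,\zeta_i)+\|\nu'-\nu\|.$$
The measure $N(\nu'-\nu)$ is the sum of the imbalances of the $\lceil N/k\rceil$ teams. Apply (5) to each team, add the stage costs, and take expectations:
$$J^\pi\le\sum_r\frac{N_r}Nc_r+\frac{k\lceil N/k\rceil}{N}e_k(\nu).$$
By (4), $c_r\le J^N+e_k(\nu)+\eta_r$. Finally, $\sum_rN_r=N$ and $k\lceil N/k\rceil\le2N$. ∎

### B.2 Proof of Corollary 3.2

If $N<2k$, dynamic programming on $S^N\times A^N$ solves Problem 1 exactly in time $n^{O(k)}$. Otherwise, solve (3) for each rank. There are at most $k(T+1)|S|^k$ values to compute. Each price is a weighted sum of the values of at most $2|\operatorname{supp}\nu|^k$ linear programs. Each expectation runs over at most $|S|^k$ successors, whose probabilities are computed from the input tables. All numbers have $n^{O(k)}$ bits, so the total time is $n^{O(k)}$. ∎

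### B.3 Proof of Theorem 4.1

**Step 1: One regression.** Put $H=T+2$. We have $|V_T|\le2$, and each value of $Q_t$ is a convex combination of values of $V_{t+1}$. Hence all $V_t$ and $Q_t$ are bounded by $H$ in absolute value.

Fix $r,t,s,a$ and condition on all earlier data. The class $\mathcal H=\mathcal H(V_{t+1},s,a)$ is the convex hull of at most $e^\Lambda$ functions, where $\Lambda=k|S||A|\ln|S|$. The regression function $h^*=P_tV_{t+1}(\cdot,s,a)$ belongs to $\mathcal H$, since it is the expectation of $h_f$ for $f=(F^1_t,\dots,F^r_t)$.

Let $\mathcal L$ and $\widehat{\mathcal L}$ be the population and empirical squared losses, and let $\hat h$ be the fit. Since $\mathbb E\widehat{\mathcal L}(\hat h)\le\mathbb E\widehat{\mathcal L}(h^*)=\mathcal L(h^*)$,
$$\mathbb E\big(\hat h(y_t)-h^*(y_t)\big)^2=\mathbb E\mathcal L(\hat h)-\mathcal L(h^*)\le\mathbb E\sup_{h\in\mathcal H}\big(\mathcal L(h)-\widehat{\mathcal L}(h)\big)\le8H^2\sqrt{2\Lambda/\ell}.$$
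The last step uses standard facts on Rademacher complexity [23, Ch. 26]. Symmetrization costs a factor $2$. Contraction costs the Lipschitz constant $4H$ of the loss. The convex hull of $e^\Lambda$ functions bounded by $H$ has Rademacher complexity at most $H\sqrt{2\Lambda/\ell}$.

**Step 2: From regression to loss.** By the Cauchy–Schwarz inequality, the error in Lemma A.3 satisfies
$$\mathbb E\Delta\le3TH|S||A|\,(2\Lambda/\ell)^{1/4}.$$
Apply the upper bound of that lemma to the learned policy and its lower bound to an exact best response. This gives $\eta_r\le2\Delta$. For
$$\ell=\big\lceil2\Lambda\,(6TH|S||A|/\eta)^4\big\rceil$$
we obtain $\mathbb E\eta_r\le\eta$ for every $r$. Theorem 3.1, applied conditionally on the data, bounds the expected loss. There are $kT|S||A|$ regressions, and each uses at most $T\ell$ queries. ∎

## Appendix C. Proofs of Section 5

Both lower bounds end with the same two steps, in which the terminal cost audits claims that some agents make about the states of others.

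In all constructions, $S$ is the set of tuples described. When an agent has fewer than $|A|$ options, actions are mapped onto options by a fixed surjection. Unspecified transitions are fixed arbitrarily, independently of any hidden parameter.

### C.1 The audit

Fix integers $M,L\ge1$ and a prime $q>M$. Take the points $z_i^\pm$ of Lemma A.1(c) and set
$$\nu=\frac1{2M}\sum_i\big(\delta_{z_i^+}+\delta_{z_i^-}\big).$$
There are $N=2ML$ agents: $L$ *recorders* and $L$ *claimants* for each index $i\in\{0,\dots,M-1\}$. The role and index of an agent are part of its state. Indices are added modulo $M$.

Suppose that at time $T-2$ the states of the recorders of index $i$ all determine the same value $x_i\in\mathbb F_q$. Suppose also that the state and action of each claimant determine a *word* $u\in\mathbb F_q^M$. Different claimants may have different words. The last two steps are as follows.

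1. The common noise is a uniform shift $\tau_1$. A recorder of index $i$ keeps $(i,x_i)$. A claimant of index $i$ keeps only $(i+\tau_1,u_{i+\tau_1})$.
2. The common noise consists of a uniform shift $\tau_2$ and functions $h_i:\mathbb F_q\to\{\pm1\}$, all independent. A recorder holding $(i,v)$ moves to $z_{i+\tau_2}^{h_i(v)}$. A claimant holding $(i,v)$ moves to $z_{i+\tau_2}^{-h_i(v)}$.

Here $h_i(v)=(-1)^{\psi_i(v)}$, where $\psi_i$ is a uniformly random affine function over $\mathbb F_2$ of the binary digits of $v$. The values of $h_i$ are uniform and pairwise independent, and there are at most $4q$ choices for it.

All stage costs are zero. We set $g_T(s,z)=d_Z(s,z)$ for the states $s=z_i^\pm$ and $g_T=1$ for all other states. The total cost is then $\|\mu_T-\nu\|$.

**Lemma C.1 (Audit).** If every word equals $x$, the cost is zero. If each claimant's word differs from $x$ in at least $M/2$ coordinates with probability at least $9/10$, the expected cost is at least $e_M(Z)/10$.

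*Proof.* Condition on the history up to time $T-1$. Each index still has exactly $L$ claimants. Let $v_{i,1},\dots,v_{i,L}$ be the values held by those of index $i$. Let $\alpha_i$ be the fraction of these values that differ from $x_i$, and let $\bar\alpha$ be the mean of the $\alpha_i$. Since $\delta_{z_i^\pm}=\frac12(\delta_{z_i^+}+\delta_{z_i^-})\pm\frac12\chi_i$,
$$\mu_T-\nu=\frac1{4M}\sum_i\Big(h_i(x_i)-\frac1L\sum_{l}h_i(v_{i,l})\Big)\chi_{i+\tau_2}.$$
This proves the first claim.

Define $\epsilon_{i+\tau_2}=h_i(x_i)$. Given $\tau_2$, these signs are independent and uniform, so $\epsilon$ is independent of $\tau_2$. Given $\epsilon$ and $\tau_2$, the value $h_i(v)$ has mean zero for $v\ne x_i$. Averaging first over the functions and then over $\tau_2$ gives
$$\mathbb E[\mu_T-\nu\mid\epsilon,\tau_2]=\frac1{4M}\sum_i\alpha_{i-\tau_2}\epsilon_i\chi_i,\qquad\mathbb E[\mu_T-\nu\mid\epsilon]=\frac{\bar\alpha}{4M}\sum_i\epsilon_i\chi_i.$$
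By Jensen's inequality and Lemma A.1(c), the conditional expected cost is at least $\frac9{40}\bar\alpha\,e_M(Z)$.

The shift $\tau_1$ is drawn after the words are chosen, so each claimant keeps a uniformly random coordinate of its word. Hence $\mathbb E\bar\alpha\ge\frac9{20}$, and $\frac9{40}\cdot\frac9{20}>\frac1{10}$. ∎

### C.2 Proof of Theorem 5.1

**Step 1: The family.** We hide a parameter by polynomial secret sharing [16]. Let $M=2k$, let $q\ge20\cdot4^k$ be prime, and let
$$\mathcal C=\{(G(0),\dots,G(M-1)):G\in\mathbb F_q[X],\ \deg G<k\}.$$
Any $k$ coordinates of a uniform element of $\mathcal C$ are independent and uniform, and they determine the others.

Each recorder has $U$ options. In case (a), take $U=1$ and $L=N/(4k)$. In case (b), take $U=|A|\ge q^{2k}$ and $L=1$. The hidden parameters are $\theta\in\mathbb F_q^M$ and $a^*\in\{1,\dots,U\}^M$.

At time $0$, the common noise consists of a uniform $c\in\mathcal C$ and independent uniform values $\xi(i,a)\in\mathbb F_q$. A recorder of index $i$ that chooses option $a$ stores
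$$x_i=\begin{cases}c_i+\theta_i,&a=a_i^*,\\ \xi(i,a),&a\neq a_i^*.\end{cases}$$
Recorders with the same index agree, because $U=1$ or $L=1$. At time $0$, each claimant chooses and stores some $\theta'\in\mathbb F_q^M$. At time $1$, it chooses $c'\in\mathcal C$ and enters the audit with the word $\theta'+c'$.

The choices $a=a^*_i$, $\theta'=\theta$, and $c'=x-\theta$ have cost zero, so $J^N=0$. The number of states depends only on $k$.

**Step 2: Training reveals little.** Draw $(\theta,a^*)$ uniformly. Call a time-$0$ query *revealing* if it contains a recorder of index $i$ with option $a_i^*$ for at least $k+1$ distinct indices $i$. The answer to any other query has the same law as in the *null model*, in which recorders always store $\xi(i,a)$. We can therefore couple the training run with a run in the null model, independent of $(\theta,a^*)$, so that the two agree until the first revealing query.

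In case (a), no query is revealing. In particular, all $k$-agent kernels equal those of the null model. In case (b), each query of the null run is revealing with probability at most $\binom B{k+1}U^{-(k+1)}\le(B/|A|)^{k+1}$. In both cases, the two runs return the same policy with probability at least $19/20$.

**Step 3: The policy fails the audit.** Deploy the policy of the null run in the true model. Its time-$0$ actions are independent of $\theta$ and $\xi$. Conditionally on these actions, on $a^*$, and on $c$, the vector $x$ is uniform on $\mathbb F_q^M$. So is $x-\theta'$, for each claimant.

A uniform vector agrees with some element of $\mathcal C$ on $k+1$ given coordinates with probability $1/q$. Hence $x-\theta'$ agrees with some element of $\mathcal C$ on more than $k$ coordinates with probability at most $4^k/q\le1/20$. Outside this event, the claimant's word differs from $x$ in at least $k=M/2$ coordinates, whichever $c'$ it chooses.

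By Step 2, for the policy of the true run each claimant's word has this property with probability at least $9/10$. Lemmas C.1 and A.1(a) bound the expected cost below by $e_{2k}(Z)/10\ge e_k(Z)/20$. This is an average over $(\theta,a^*)$, so the bound holds for some member of the family. ∎

### C.3 Proof of Theorem 5.2

By the sparsification lemma [21], randomized ETH gives constants $\gamma>0$ and $C_0$ with the following property. No bounded-error algorithm decides in time $O(2^{\gamma K})$ the satisfiability of 3-CNF formulas on $K$ variables in which each variable occurs at most $C_0$ times. Let $\Phi$ be such a formula. Set $M=k$, $L=N/(2k)$, and $D=\lceil k/4\rceil$. Throughout, $k$, $N$, and $Z$ are fixed and $K\to\infty$.

The claimants will argue that the number of satisfying assignments is zero modulo a prime. Their states are too small to remember the verifier's random challenges. The recorders remember them instead, using $O(K/k)$ bits each.

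**Step 1: Arithmetization.** Put
$$\lambda=\lceil\tfrac12\log_2K\rceil,\qquad\kappa=\lceil K/(\lambda D)\rceil,\qquad V=D\kappa.$$
Add unused variables so that there are exactly $V$ blocks of $\lambda$ variables, and let $\#\Phi$ count the satisfying assignments of the padded formula. Fix a prime $q\in(K^2,2K^2]$. Identify the assignments of one block with $\mathbb H=\{0,\dots,2^\lambda-1\}\subset\mathbb F_q$.

For each clause $C$, interpolation gives a polynomial $P_C$ in the at most three blocks that $C$ involves. It has degree less than $2^\lambda$ in each block, and on arguments in $\mathbb H$ it equals the truth value of $C$. The product $P=\prod_CP_C$ has degree at most $\bar d=C_0\lambda2^\lambda$ in each of its $V$ variables. Define
$$\Sigma_j(r_1,\dots,r_j)=\sum_{b\in\mathbb H^{V-j}}P(r_1,\dots,r_j,b).$$
Then $\Sigma_0=\#\Phi\bmod q$ and $\Sigma_V=P$.

**Step 2: Dynamics of the claimants.** A claimant has three registers $v,w,\rho\in\mathbb F_q$, with initial values $0,0,1$. In each step of the first two phases, the common noise is a uniform element of $\mathbb F_q$, drawn after the action is chosen.

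*Sum-check phase.* For $j=1,\dots,V$, the action is a polynomial $\varphi$ of degree at most $\bar d$. The dynamics add to $\varphi$ the unique constant for which $\sum_{b\in\mathbb H}\varphi(b)=v$. The noise is $r_j$, and $v$ is replaced by $\varphi(r_j)$.

*Evaluation phase.* The clauses are processed in order, with one step for each block $j$ of the current clause. The action is a value $\hat r\in\mathbb F_q$, which is a claim about $r_j$. The noise is $\beta$, and $\beta\hat r$ is added to $w$. The claimant stores the at most three claims for the current clause $C$, multiplies $\rho$ by the value of $P_C$ at these claims, and erases them. After the last clause, one more step with noise $\beta$ adds $\beta(\rho-v)$ to $w$.

*Audit phase.* The action is a polynomial $G'$ of degree at most $2D-2$. The dynamics add to it the unique constant for which $\sum_{a=0}^{D-1}G'(a)=w$. The claimant's word is $(G'(0),\dots,G'(k-1))$.

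**Step 3: Dynamics of the recorders.** Let $b_j$ be the sum of the values $\beta$ drawn at the steps in which $r_j$ is claimed. Arrange $(r_j)$ and $(b_j)$ as $D\times\kappa$ arrays in the same way. For each column $l$, let $R_l$ and $B_l$ be the polynomials of degree less than $D$ whose values at $0,\dots,D-1$ form column $l$ of the two arrays.

A recorder of index $i$ ignores its actions and stores $(R_l(i),B_l(i))_{l\le\kappa}$. These $2\kappa$ field elements are fixed linear functions of the noise sequence. They can therefore be accumulated step by step from the current state and the current noise. At the audit, the recorder's value is $x_i=G(i)$, where $G=\sum_lR_lB_l$. We have
$$\deg G\le2D-2<k/2,\qquad\sum_{a=0}^{D-1}G(a)=\sum_jb_jr_j.\tag{6}$$
Each transition uses only the agent's own state, its own action, and the common noise. Thus we have an instance of Problem 1 with global noise.

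**Step 4: If $q$ divides $\#\Phi$, then $J^N=0$.** Let every claimant play $\varphi=\Sigma_j(r_1,\dots,r_{j-1},\cdot)$, claim the true values $r_j$, and play $G'=G$. By induction, the added constants in the first phase are zero, and that phase ends with $v=P(r)$. The second phase ends with $\rho=v$ and $w=\sum_jb_jr_j$. By (6), every word equals $x$, and Lemma C.1 gives cost zero.

**Step 5: If $q$ does not divide $\#\Phi$, then $J^N\ge e_k(Z)/10$.** Fix any policy and any claimant. Initially $v\ne\Sigma_0$.

Suppose that $v\ne\Sigma_{j-1}(r_1,\dots,r_{j-1})$ before step $j$. Then $\varphi$ and $\Sigma_j(r_1,\dots,r_{j-1},\cdot)$ have different sums over $\mathbb H$. They are therefore distinct polynomials, and they agree at $r_j$ with probability at most $\bar d/q$. So the first phase ends with $v\ne P(r)$, except with probability at most $V\bar d/q$.

At the end of the second phase,
$$w-\sum_jb_jr_j=\sum_t\beta_t\xi_t,\tag{7}$$
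where $\xi_t=\hat r-r_j$ at a claiming step and $\xi_t=\rho-v$ at the last step. Each $\xi_t$ is determined before $\beta_t$ is drawn. If $v\ne P(r)$, some $\xi_t$ is nonzero, because correct claims give $\rho=P(r)$.

For a fixed $t$, the probability that $\xi_t\ne0$ and the partial sum in (7) up to $t$ vanishes is at most $1/q$. There are at most $C_0K+1$ steps. Considering the last $t$ with $\xi_t\neq0$ and taking a union bound, we find that (7) is nonzero except with total probability at most
$$\frac{V\bar d+C_0K+1}{q}=O(K^{-1/2}).$$
For large $K$, this is at most $1/10$.

When (7) is nonzero, (6) shows that $G'\ne G$. The two polynomials then agree at fewer than $k/2$ points, so the word differs from $x$ in at least $k/2$ coordinates. This holds for each claimant and each policy, and Lemma C.1 gives the bound.

**Step 6: Size of the instance.** The recorders have $O(q^{2\kappa})$ states, and
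$$\log_2q^{2\kappa}\le2\Big(\frac{K}{\lambda D}+1\Big)(2\log_2K+1)\le\Big(\frac{32}k+o(1)\Big)K.$$
The number of claimant states, the number of noise values, and the horizon are polynomial in $K$. For large $K$, it suffices to have $q^{\bar d+1}=2^{O(\sqrt K\log^2K)}$ actions. Even if the dynamics are written as dense matrices, the input has length $n\le2^{65K/k}$ and can be produced in time $2^{66K/k}$ for large $K$.

**Step 7: Deciding $\Phi$.** By the prime number theorem, $(K^2,2K^2]$ contains $K$ primes for large $K$. Their product exceeds $2^{2K}\ge\#\Phi$. Hence $\Phi$ is unsatisfiable if and only if all $K$ corresponding instances have $J^N=0$.

Take $c=\gamma/130$ and $k_0=\lceil132/\gamma\rceil$. An algorithm as in (i), repeated $K$ times on each instance with a majority vote, decides $\Phi$ with bounded error in time $\mathrm{poly}(K)\,2^{\gamma K/2}$. This contradicts the choice of $\gamma$.

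Given an algorithm as in (ii), simulate $K$ independent episodes on each instance. Its expected cost is at most $e_k(Z)/20$ in the case of Step 4, and at least $e_k(Z)/10$ in the case of Step 5. Costs lie in $[0,1]$, and $e_k(Z)$ is a positive constant. By Hoeffding's inequality, comparing the average cost with a fixed rational threshold separates the two cases with error $2^{-\Omega(K)}$. This gives the same contradiction. ∎
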